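\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,booktabs,array}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\DD}{\Phi_{D,3}}
\newcommand{\II}{\Phi_{I,3}}
\title{Maximal input entropy at every length for three deletions or insertions, and for at most $q$ over a $q$-ary alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A uniformly random $q$-ary word suffers exactly $k$ deletions or exactly $k$ insertions. We find all received words of maximal input entropy, at every length, when $k\le q$ and when $(q,k)=(2,3)$. In particular this covers up to three errors over every alphabet. For $k\le q$ the maximizers are the words whose equal symbols are at distance at least $\min(k+1,q)$, apart from explicit insertion exceptions of received length at most $k+2$. For three binary insertions we prove the conjecture of Ma and Zhang that only the alternating words maximize from length seven onward. Their three-deletion conjecture holds through received length $62$ and fails at every greater length. From length $63$ onward, the maximizers have exactly one pair of equal adjacent bits, placed as centrally as possible. The proofs use Ma and Zhang's binary two-deletion theorem and their three-error computations for lengths at most $12$ (deletion) and $18$ (insertion). No further exhaustive search is needed.
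\end{abstract}

\section{Introduction}
We identify the received words that leave the most uncertainty about a uniformly chosen input, when the number of deletions or insertions is at most three or at most the alphabet size. The uncertainty is large when few error patterns lead to the same input. Nearby equal symbols make many patterns coincide in small groups, while long periodic stretches make a few patterns coincide in large groups. A maximizer must balance these two effects.

Atashpendar, Roscoe and Ryan~\cite{ARR} introduced the problem in a study of information leakage. The conjecture that alternating binary words maximize the entropy under deletions is discussed in~\cite{Clustering}, and an asymptotic form of the minimization problem is solved in~\cite{Hidden}. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} found the one-error extrema over every alphabet and asked for the two-error maxima. Ma and Zhang~\cite{MZ} answered this question for binary words of every length. On the basis of exhaustive computations they also conjectured~\cite[Conjecture 6.2]{MZ} that the alternating words are the only maximizers for three deletions at all lengths, and for three insertions at lengths seven and above.

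We extend the theorem of Ma and Zhang in two ways. First, their characterization is the case $k=q=2$ of one that holds for all $k\le q$. When $k=q$, cyclic words take the place of alternating words, and the exceptional pair $0110,1001$ has an analogue over every alphabet. Second, we decide their three-error conjecture at every length. The insertion part is true. The deletion part is true exactly when the received length is at most $62$, and we give the maximizers and the maximal value at all larger lengths.

Cyclic words are already known to maximize the number of distinct subsequences; see Hirschberg and R\'egnier~\cite{HR} and Flaxman, Harrow and Sorkin~\cite{FHS}. For insertions this concerns the support of the posterior, and it does not determine which word has the largest entropy.

For $k\le q$ deletions we write the usual recursion for embedding counts as a matrix product and replace its factors one at a time, as in Lindeberg's method. At $k=q$ the replacement uses a signed measure, and the main step shows that its negative mass cancels. For insertions we use the conditioning argument behind Han's inequality~\cite{Han}. For three binary errors we separate the ambiguity inside runs from the ambiguity between alignments of runs; a similar separation is used in capacity estimates~\cite{KM}. Sliding an adjacent pair along an alternating stretch, and then applying convexity across stretches, are ideas from the two-error analyses in~\cite{SSBY,MZ}.

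As in~\cite{MZ}, the letter $n$ denotes the received length and logarithms are binary. We put $\lambda=\log\ee$ and $\alpha=\log3$.

\section{Embedding counts and the main theorems}
Let $\Sigma$ be an alphabet of size $q\ge2$. Write $e(u,v)$ for the number of embeddings of $u$ in $v$ as a subsequence; the empty word has one embedding. Put $f(t)=t\log t$, with $f(0)=0$. For $y\in\Sigma^n$ define
\begin{align*}
 \Phi_{D,k}(y)&=\sum_{x\in\Sigma^{n+k}}f(e(y,x)),& Z_{D,k}&=q^k\binom{n+k}{k},\\
 \Phi_{I,k}(y)&=\sum_{x\in\Sigma^{n-k}}f(e(x,y)),& Z_{I,k}&=\binom nk,
\end{align*}
where the second line requires $n\ge k$. The input, the set of error positions and any inserted symbols are uniform and independent. By~\cite[Lemmas 2 and 3]{SSBY}, the entropies of the input given $y$ are
\begin{equation}\label{eq:entropy}
 H_{D,k}(y)=\log Z_{D,k}-\frac{\Phi_{D,k}(y)}{Z_{D,k}},\qquad
 H_{I,k}(y)=\log Z_{I,k}-\frac{\Phi_{I,k}(y)}{Z_{I,k}}.
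\end{equation}
So in each case we must minimize $\Phi$.

Call a word \emph{$t$-separated} if any two equal symbols in it are at distance at least $t$. The $q$-separated words are the \emph{cyclic} words, that is, the prefixes of a repeated permutation of $\Sigma$.

\begin{theorem}\label{thm:q}
Let $1\le k\le q$ and $t=\min(k+1,q)$.
\begin{enumerate}
\item For every $n\ge1$, the maximizers of $H_{D,k}$ are exactly the $t$-separated words.
\item If $k<q$ and $n\ge k+1$, the maximizers of $H_{I,k}$ are exactly the $t$-separated words, and the maximum is $\log\binom nk$.
\item If $k=q$ and $n\ge k+3$, the maximizers of $H_{I,k}$ are exactly the cyclic words, and the maximum is
\[
 \log\binom nk-\frac{f(n-k+1)}{\binom nk}.
\]
\item If $k=q$ and $n=k+2$, the maximizers of $H_{I,k}$ are the words $abwba$, where $a,b\in\Sigma$ and $abw$ is a permutation of $\Sigma$. If $k=q$ and $n=k+1$, they are the words containing every symbol. The minimal values of $\Phi_{I,k}$ are $4$ and $2$, respectively.
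\end{enumerate}
\end{theorem}
At $n=k$ every word has insertion entropy zero.

Let $A_n=0101\cdots$ have length $n$. For $a,b\ge1$, let $A_{a,b}$ be the binary word of length $a+b$ that begins with $0$ and whose only equal adjacent bits are in positions $a$ and $a+1$. Define
\begin{align*}
 \psi_n(t)={}&2f(t+2)+f(2t+1)+(t-2)f(2t+2)+f(2t+3)\\
 &+(n-t-1)f(2t+4)+f(3t+3),\\
 K_n(t)={}&4n^3+(12\alpha-6)n^2+(10-9\alpha)n+f(10)-9\alpha-16\\
 &+f(n+1)+f(2n)+\psi_n(t)+\psi_n(n-t).
\end{align*}

\begin{theorem}\label{thm:three}
Let $q=2$.
\begin{enumerate}
\item For $1\le n\le62$, the maximizers of $H_{D,3}$ are exactly $A_n$ and its complement. For $n\ge63$, they are exactly the words $A_{a,b}$ with $a+b=n$ and $|a-b|\le1$, and their complements. In the latter range the maximum is
\[
 \log\!\left(8\binom{n+3}{3}\right)-\frac{K_n(\lfloor n/2\rfloor)}{8\binom{n+3}{3}}.
\]
\item For every $n\ge7$, the maximizers of $H_{I,3}$ are exactly $A_n$ and its complement, and the maximum is
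\[
 \log\binom n3-\frac{(n-2)^2\log(n-2)}{\binom n3}.
\]
\end{enumerate}
\end{theorem}
The three-insertion maximizers for $3\le n\le6$ are listed in~\cite[Proposition 6.1]{MZ}. We use the following results from that paper; the last was proved there by exhaustive integer computation.

\begin{proposition}[{\cite[Theorems 2.2 and 5.3, Corollary 5.2, Proposition 6.1]{MZ}}]\label{prop:known}
Let $q=2$.
\begin{enumerate}
\item For $n\ge1$, the two alternating words are the only maximizers of $H_{D,2}$.
\item For $n\ge4$, we have $\II(A_n)=(n-2)f(n-2)$. For $n\ge1$,
\[
 \DD(A_n)=4n^3+(6\alpha+2)n^2+8n+nf(2n)+2f(2n+1)+2f(n+1).
\]
\item The two alternating words are the only maximizers of $H_{D,3}$ for $1\le n\le12$, and of $H_{I,3}$ for $7\le n\le18$.
\end{enumerate}
\end{proposition}

Two elementary tools recur. The first is the tangent bound
\begin{equation}\label{eq:tangent}
 f(t)\ge t\log(\ee c)-\lambda c\qquad(t\ge0,\ c>0).
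\end{equation}
The second is the increase caused by merging nonnegative weights,
\[
 J(v)=f\Bigl(\sum_i v_i\Bigr)-\sum_i f(v_i).
\]
This is $\sum_i v_i$ times the entropy of the normalized vector. Hence $J$ is nonnegative, homogeneous of degree one, superadditive, and nondecreasing in each coordinate.

\begin{lemma}\label{lem:merge}
Let $F_1,\ldots,F_t$ be sets of coordinates, each meeting the union of its predecessors in at most one element. Then $J(v)\ge\sum_iJ(v|_{F_i})$.
\end{lemma}
\begin{proof}
Suppose $|U\cap F|\le1$. Then
\[
 J(v|_{U\cup F})=J(v|_U)+J\Bigl(\sum_{i\in U}v_i,\ v|_{F\setminus U}\Bigr)\ge J(v|_U)+J(v|_F)
\]
by monotonicity. Apply this repeatedly, and then restore any unused coordinates.
\end{proof}

\section{The deletion comparison for \texorpdfstring{$k\le q$}{k at most q}}
\subsection{A column identity}
Write $y_{\le h}$ for the prefix of $y$ of length $h$. Read an embedding of $y$ in $x$ from left to right, and call the number of symbols skipped so far its \emph{state}. In column $j$, an embedding in state $s$ either skips $x_j$ and moves to $s+1$, or matches $x_j$ with $y_{j-s}$ and stays at $s$. Put
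\[
 I_j=\{s:0\le s\le k,\ 1\le j-s\le n\},\qquad S_j(a)=\{s\in I_j:y_{j-s}=a\}.
\]
For $S\subseteq\{0,\ldots,k\}$, let $T(S)$ be the matrix indexed by the states, with ones at $(s,s+1)$ for $s<k$, ones at $(s,s)$ for $s\in S$, and zeros elsewhere. Then $e(y,x)$ is the $(0,k)$ entry of $T(S_1(x_1))\cdots T(S_{n+k}(x_{n+k}))$.

Let $[S]$ denote a unit mass at $S$, and consider the two measures
\[
 \mu_j=\sum_{a\in\Sigma}[S_j(a)],\qquad
 \nu_j=\sum_{s\in I_j}[\{s\}]+(q-|I_j|)[\varnothing].
\]
Both have total mass $q$. The second does not depend on $y$, and it may be signed. The integral of $f$ of the $(0,k)$ entry against $\mu_1\otimes\cdots\otimes\mu_{n+k}$ is $\Phi_{D,k}(y)$. Replacing $\mu_j$ by $\nu_j$ from right to left gives
\begin{equation}\label{eq:telescope}
 \Phi_{D,k}(y)=\Phi^*+\sum_{j=1}^{n+k}\Delta_j,
\end{equation}
where $\Phi^*$ is independent of $y$. Here $\Delta_j$ is the integral with $\mu$ before column $j$, with $\mu_j-\nu_j$ in that column, and with $\nu$ after it.

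We now write $\Delta_j$ explicitly. For $x\in\Sigma^{j-1}$, put $L_s=e(y_{\le j-1-s},x)$, taken as zero unless $0\le j-1-s\le n$. Let $R=(R_0,\ldots,R_k)$ be the last column of $T(S_{j+1})\cdots T(S_{n+k})$. Thus $R_s$ counts paths from state $s$ to state $k$ through the columns after $j$. Let $\rho_j$ be the measure on vectors $R$ induced by $\nu_{j+1}\otimes\cdots\otimes\nu_{n+k}$. With
\[
 c=\sum_{s<k}L_sR_{s+1},\qquad c_s=L_sR_s,\qquad F(u)=f(c+u)-f(c),
\]
we obtain
\begin{equation}\label{eq:Delta}
 \Delta_j=\sum_{x\in\Sigma^{j-1}}\sum_R\rho_j(R)
 \Biggl[\sum_{a\in\Sigma}F\Bigl(\sum_{s\in S_j(a)}c_s\Bigr)-\sum_{s\in I_j}F(c_s)\Biggr].
\end{equation}
The function $F$ is convex and vanishes at zero, so it is superadditive and the bracket is nonnegative. If distinct states $s,s'$ lie in the same set $S_j(a)$, the bracket is at least $G(c;c_s,c_{s'})$, where
\[
 G(c;u,v)=f(c+u+v)-f(c+u)-f(c+v)+f(c)
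 =\lambda\int_0^u\!\!\int_0^v\frac{d\xi\,d\eta}{c+\xi+\eta}.
\]
This function decreases in $c$ and increases in $u$ and $v$. Jensen's inequality gives
\begin{equation}\label{eq:G}
 G(r\theta;\theta,\theta)\ge\frac{\lambda\theta}{r+1}.
\end{equation}
For $j\ge k$, only one sequence of sets in the support of the $\nu$ measures has $R_k>0$, namely $\{k\},\ldots,\{k\}$. It has weight one. Call its vector $R^*$; then $R^*_s=1$ for $s\ge j-n$, and $R^*_s=0$ otherwise.

Suppose first that $k<q$ or $n\le q$. Every $\nu_j$ is then nonnegative, so every $\Delta_j\ge0$. If $y$ is $(k+1)$-separated, then $\mu_j=\nu_j$ for all $j$. Otherwise $y_i=y_{i+r}$ for some $i$ and some $1\le r\le k$. In column $i+k$, take $R=R^*$ and any $x$ beginning with $y_{\le i+r-1}$. Both $c_{k-r}$ and $c_k$ are positive, so $\Delta_{i+k}>0$. This proves Theorem~\ref{thm:q}(1) in these cases, since for $k=q$ and $n\le q$ both separation conditions say that all symbols are distinct.

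The case $k=q=2$ is Proposition~\ref{prop:known}(1). For the rest of this section, let $k=q\ge3$ and $n>k$.

\subsection{Cancellation of the negative mass}
The measure $\nu_j$ now has mass $-1$ at $\varnothing$ for $k<j\le n$, and is nonnegative in the other columns. Put $R^\circ=(1,\ldots,1,0)$.

\begin{lemma}\label{lem:positive}
Every $\rho_j$ is nonnegative. Moreover, for $k\le j<n$,
\begin{equation}\label{eq:mass}
 \rho_j(R^\circ)+2\rho_j(2R^\circ)\ge k(n-j).
\end{equation}
\end{lemma}
\begin{proof}
Let $k\le j<n$. A sequence with $R_{k-1}>0$ has $\{k-1\}$ in columns $j+1,\ldots,h-1$, some set $S$ in column $h$, and $\{k\}$ afterwards.

First consider such sequences consisting only of $\{k-1\}$ and $\{k\}$. Apart from the one giving $R^*$, they switch from $\{k-1\}$ to $\{k\}$ after a column $h\le n+k-1$, and have $R_{k-1}=2$. A path from $s<k$ must first skip to state $k-1$. It then has two completions if it arrives before column $h$, and one otherwise. Hence $R=2R^\circ$ exactly when $h\ge j+k$. These sequences have total weight $n-j$.

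In each remaining sequence $S\notin\{\{k-1\},\{k\}\}$, the column $h$ is determined, and $(R_{k-1},R_k)=(1,0)$. From each $s<k$ exactly one path skips column $h$. Every path enters that column in a state at least $\min(h-j,k)-1$. Therefore $R=R^\circ$ exactly when $S$ is not the singleton of such a state; an excluded singleton $\{u\}$ with $u\le k-2$ gives a second path from state $u-(h-j-1)$. At most $k+2-\min(h-j,k)$ singletons are excluded, and $\nu_h$ has total mass $k$. Thus
\begin{equation}\label{eq:circ}
 \rho_j(R^\circ)\ge\sum_{h=j+1}^{n+k}\bigl(\min(h-j,k)-2\bigr)
 \ge-1+(k-2)(n-j+1)\ge(k-2)(n-j).
\end{equation}
Together with $\rho_j(2R^\circ)=n-j$, this proves~\eqref{eq:mass}.

We prove nonnegativity by descending induction. The measure $\rho_{j-1}$ is the image of $\nu_j\otimes\rho_j$ under $(S,R)\mapsto T(S)R$, so only the steps $k<j\le n$ need an argument. If $R_k=0$, then $T(\varnothing)R=T(\{k\})R$, and the negative mass cancels. The only other vector is $R^*=(1,\ldots,1)$, whose negative image is $T(\varnothing)R^*=R^\circ$. By~\eqref{eq:circ}, the total mass of $\rho_{j-1}$ at $R^\circ$ is nonnegative.
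\end{proof}

\subsection{Strict minimization by cyclic words}
By Lemma~\ref{lem:positive}, all terms in~\eqref{eq:Delta} are nonnegative, so any selection of them gives a lower bound. Put $m=n-k+1$. For $1\le i\le m$, call the block $y_i\cdots y_{i+k-1}$ \emph{good} if its symbols are distinct, and \emph{bad} otherwise. Let $\beta$ be the number of bad blocks. The cyclic words are those with $\beta=0$.

\paragraph{Columns between good blocks.}
Let $b_i=0$ if block $i$ is bad. Otherwise let $b_i$ count the consecutive good blocks immediately preceding block $i$. Suppose $b_i>0$, and put $j=i+k-1$. The only two states with equal symbols in column $j$ are $0$ and $k$. Hence the only nonzero term of $\Delta_j$ has $x=y_{\le j-1}$ and $R=R^*$.

The last $k$ symbols of this $x$ are distinct, so $L_s=1$ for $s<k$. Deleting any one of its last $b_i$ blocks gives the same word, so $L_k\ge b_i$. For a cyclic word $L_k=i-1$, since each matched position must be displaced by $0$ or $k$. With $\varphi(u)=f(u+1)-f(u)$, we conclude that
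\[
 \Delta_j=G(k;1,L_k)\ge\varphi(k+b_i)-\varphi(k).
\]
For a cyclic word this is an equality, and all other columns contribute zero.

Since $\varphi'(u)\le\lambda/u$, the total from these columns falls short of the cyclic total by at most
\[
 \sum_{i=1}^m\bigl(\varphi(k+i-1)-\varphi(k+b_i)\bigr)
 \le\sum_{i=1}^m\log\frac{k+i-1}{k+b_i}\le\sum_{i=1}^m\log\frac{i+1}{b_i+2}.
\]
Cut $\{0,\ldots,m\}$ just before each bad index, into intervals of sizes $n_0,\ldots,n_\beta$. The last sum equals
\begin{equation}\label{eq:loss}
 \log\frac{(m+1)!}{n_0!\cdots n_\beta!}-\beta\le\beta(m-1),
\end{equation}
because the multinomial coefficient is a product of $\beta$ binomial coefficients, each at most $2^m$.

\paragraph{Columns containing a short repeat.}
Call $(i,r)$ a \emph{minimal repeat} if $1\le r<k$, $y_i=y_{i+r}$, and $y_i,\ldots,y_{i+r-1}$ are distinct. Every bad block contains one, and each minimal repeat lies in at most $k-r$ blocks. By~\eqref{eq:loss}, it suffices to assign to each minimal repeat further terms totaling more than $(k-r)(m-1)$.

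Fix such a repeat. Let $w$ be a word of length $k-1-r$ in the $k-r$ symbols other than $y_i,\ldots,y_{i+r-1}$. There are $(k-r)^{k-1-r}\ge k-r$ choices of $w$.

In column $i+k$, use the states $k-r$ and $k$, the vector $R^*$, and the words
\[
 x=z\,y_i\cdots y_{i+r-1}\,w\qquad(z\in\Sigma^i).
\]
If $z\ne y_{\le i}$, an embedding in $x$ of a prefix of $y$ of length at least $i$ must put $y_i$ in position $i+1$. The next $r-1$ matches are forced, and $y_{i+r}$ cannot be matched. With $\theta=e(y_{\le i-1},z)$, we therefore have
\begin{equation}\label{eq:left}
 L_s=0\quad(s<k-r),\qquad L_s=\theta\quad(k-r\le s<k),\qquad L_k\ge\theta.
\end{equation}
By~\eqref{eq:G}, this term is at least $\lambda\theta/(r+1)$.

The sum of $e(y_{\le i-1},z)$ over all $z$ is $ki$. The omitted word $z=y_{\le i}$ accounts for $\ell\le i$ of this sum, where $\ell$ is the length of its last run. If $r\ge2$ and $\ell\ge2$, that word also satisfies~\eqref{eq:left}, with $\theta=\ell+1$: the run has length $\ell+1$ in $x$, and $L_k\ge\binom{\ell+1}{2}\ge\ell+1$. Thus the values of $\theta$ sum to at least $ki-1$ when $r\ge2$, and to at least $(k-1)i$ when $r=1$.

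If $i<m$, use also column $i+k-1$, with the states $k-1-r$ and $k-1$ and the word $x=y_{\le i+r-1}w$. Here $L_s=0$ for $s<k-1-r$, $L_s=1$ for $k-1-r\le s\le k-2$, and $L_{k-1}\ge1$. For $R=\theta R^\circ$ the bracket is again at least $\lambda\theta/(r+1)$. By~\eqref{eq:mass}, these terms add at least $k(m-i)$ to the weighted sum of the values $\theta$.

For each $w$ we have now collected at least $\lambda(km-1)/k$ if $r\ge2$, and at least $\lambda(k-1)m/2$ if $r=1$. Both quantities exceed $m-1$. No term has been used twice: $i$ determines $r$, the two kinds of term use different vectors $R$, and a column between good blocks contains no minimal repeat. This proves Theorem~\ref{thm:q}(1).

\section{The insertion comparison for \texorpdfstring{$k\le q$}{k at most q}}
\subsection{Conditioning on retained positions}
Let $n>k$ and again put $m=n-k+1$. A deletion mask on $y$ retains positions $j+\sigma_j$, where $0\le\sigma_1\le\cdots\le\sigma_{m-1}\le k$. If two masks give the same word, then $y$ has equal symbols at distance at most $k$. Conversely, two such symbols lie in a window of length $k+1$, and deleting all of that window except one or the other gives the same word. Hence $\Phi_{I,k}(y)=0$ exactly for the $(k+1)$-separated words. This proves Theorem~\ref{thm:q}(2).

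Now let $k=q\ge2$, and define good and bad blocks as before. In a cyclic word, two distinct vectors $\sigma$ giving the same subsequence differ by $0$ or $\pm k$ in every coordinate. As they are nondecreasing, all their entries lie in $\{0,k\}$. So the only coincidence is among the $m$ masks that delete a block, and $\Phi_{I,k}=f(m)$.

\begin{lemma}\label{lem:blocks}
Suppose $y$ has $\beta\ge1$ bad blocks, and its maximal intervals of consecutive good blocks have sizes $v_1,v_2,\ldots$. Then
\begin{equation}\label{eq:blocks}
 \Phi_{I,k}(y)\ge2\beta(m-2)+2+\sum_sf(v_s).
\end{equation}
\end{lemma}
\begin{proof}
Take $\sigma$ uniform and let $X$ be the resulting subsequence, so that $\Phi_{I,k}(y)=Z_{I,k}H(\sigma\mid X)$. For any family of disjoint sets $C$ of coordinates, the chain rule and further conditioning give
\[
 H(\sigma\mid X)\ge\sum_CH(\sigma_C\mid\sigma_{C^c},X).
\]
After multiplication by $Z_{I,k}$, the term for $C$ is the sum of $f$ of the class sizes, where a class consists of masks that agree outside $C$ and give the same word.

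Coordinate $j$ selects a position in the union of blocks $j$ and $j+1$. For a good interval $i,\ldots,i+v-1$, take $C=\{i,\ldots,i+v-2\}$. The masks deleting these $v$ blocks lie in one class and contribute at least $f(v)$.

Take every other coordinate as a singleton. If block $j$ is bad, two values of $\sigma_j$ in $\{0,\ldots,k-1\}$ select equal symbols. Both are allowed when the earlier coordinates are $0$ and the later ones lie in $\{k-1,k\}$. This gives $m-j$ settings of the other coordinates, each contributing at least $f(2)=2$. If block $j+1$ is bad, we similarly obtain $j$ settings, with earlier coordinates in $\{0,1\}$ and later ones equal to $k$. When both blocks are bad, the two lists share exactly one setting.

A bad block $i$ thus supplies $(m-i)+(i-1)=m-1$ settings, and at most $\beta-1$ settings are counted twice. The singletons contribute at least $2\beta(m-1)-2(\beta-1)$, as required.
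\end{proof}

\subsection{The comparison and the short lengths}
The good intervals and the individual bad blocks partition $m$ objects into at most $2\beta+1$ parts. By Jensen's inequality and~\eqref{eq:blocks},
\[
 \Phi_{I,k}(y)-f(m)\ge2\beta(m-2)+2-m\log(2\beta+1).
\]
The right side is positive for $\beta=1$, $m\ge5$, and for $\beta=2$, $m\ge4$. It increases with $\beta\ge2$ when $m\ge4$.

Consider $m=4$ and $\beta=1$. If the bad block is first or last, \eqref{eq:blocks} gives $6+f(3)>f(4)$. Otherwise we may assume by reversal that it is block two. Then $y$ begins with $abc$ and has $bac$ in positions $k+1,k+2,k+3$, for some symbols $a,b,c$. The retained triples
\[
 \{1,2,3\},\quad\{1,2,k+3\},\quad\{1,k+1,k+3\}
\]
give the same word. So do $\{1,2,k+2\}$ and $\{1,k+1,k+2\}$, and so do $\{2,k+2,k+3\}$ and $\{k+1,k+2,k+3\}$. These seven triples are distinct, whence $\Phi_{I,k}(y)\ge f(3)+4>f(4)$. This proves Theorem~\ref{thm:q}(3).

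For $m=3$, cyclic words have $\Phi_{I,k}=f(3)>4$. For other words, \eqref{eq:blocks} gives at least $6$ unless the middle block is the only bad one. In that case $y=abwba$ with $abw$ a permutation of $\Sigma$. Only $ab$ and $ba$ then occur more than once as subsequences of length two, and each occurs twice, so $\Phi_{I,k}=4$. For $m=2$, the multiplicities are the symbol counts, and the unique optimal list is $(2,1,\ldots,1)$. The proof of Theorem~\ref{thm:q} is complete.

\section{The binary three-deletion comparison}
From now on $q=2$. Call a run \emph{long} if it has length at least two. Let $y$ have $n-d$ runs, of which $p$ are long, and put $\delta=d-p\ge0$. The long runs have total length $2p+\delta\le n$. In this section we may assume $n\ge13$, by Proposition~\ref{prop:known}(3). Put $N=n+1$.

\subsection{The contribution inside runs}
Pad every word with the complement of $y_1$ on the left and the complement of $y_n$ on the right. Call the first and last runs of a padded word \emph{outer}, and the others \emph{inner}. An embedding of $y$ in $x$ uses only inner runs. Its \emph{profile} $\tau=(\tau_1,\tau_2,\ldots)$ lists the number of positions it uses in each of them. If their lengths are $\xi_1,\xi_2,\ldots$, the number of embeddings with this profile is $e_\tau(x)=\prod_i\binom{\xi_i}{\tau_i}$. We have
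\begin{equation}\label{eq:split}
 \DD(y)=\Lambda(y)+\Gamma(y),\qquad
 \Lambda(y)=\sum_{x,\tau}f(e_\tau(x)),\quad
 \Gamma(y)=\sum_xJ\bigl((e_\tau(x))_\tau\bigr).
\end{equation}

\begin{lemma}\label{lem:local}
We have $\Lambda(y)\ge\Lambda(A_n)+d\kappa$, where
\[
 \kappa=(3\alpha-4)(2n^2-2n+1)+4(n-1)+f(10)-20-6\alpha>\frac{3N^2-N}{2}.
\]
\end{lemma}
\begin{proof}
A supersequence together with an embedding is a list of $n+1$ inserted words of total length three. Each list contributes $\sum_i\log\binom{\xi_i}{\tau_i}$ to $\Lambda$. The part of this sum belonging to a run of $y$ of length $r$ depends only on the words $w_0,\ldots,w_r$ inserted within and next to that run. By complementation assume that it is a run of zeros, and call this part $v(w_0,\ldots,w_r)$. Its sum over all lists is a number $h(r)$ depending only on $r$ and $n$. Thus $h(0)=0$, and $\Lambda(y)$ is the sum of $h$ over the run lengths of $y$.

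For $2\le r\le n$, the difference $h(r)-2h(r-1)+h(r-2)$ is the sum over all lists of
\[
 v(w_0,\ldots,w_r)-v(w_1,\ldots,w_r)-v(w_0,\ldots,w_{r-1})+v(w_1,\ldots,w_{r-1}).
\]
This vanishes if one of $w_1,\ldots,w_{r-1}$ contains a $1$, because $v$ is then a sum of a left and a right part. Otherwise the $r$ embedded zeros lie in one run, together with $j$ inserted zeros distributed as $(j_0,\ldots,j_r)$. Fix everything except this distribution. The displayed expression is
\[
 \log\frac{\binom{r+j}{r}\binom{r-2+j-j_0-j_r}{r-2}}
 {\binom{r-1+j-j_0}{r-1}\binom{r-1+j-j_r}{r-1}}.
\]
Its average over the $\binom{r+j}{r}$ distributions is the mutual information between $j_0$ and $j_r$, and so is nonnegative. Hence $h$ is convex, and
\[
 h(r)\ge rh(1)+(r-1)\bigl(h(2)-2h(1)\bigr).
\]

For $r=2$ and $j=1,2,3$, the sums over distributions are $3\alpha-4$, $2$ and $f(10)-20-6\alpha$. The remaining data are $n-2$ arbitrary words and two words with no zero at a prescribed end. Their number is the coefficient of $z^{3-j}$ in $(1-z)^2(1-2z)^{-n}$, namely $2n^2-2n+1$, $2(n-1)$ and $1$. Thus $h(2)-2h(1)=\kappa$. The stated estimate follows from $n\ge13$, $3\alpha-4>0.754$ and $f(10)-20-6\alpha>3.7$.
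\end{proof}

\subsection{Words with at least two equal adjacencies}
\begin{lemma}\label{lem:many}
If $d\ge2$, then
\[
 \DD(y)-\DD(A_n)>\min\{0,\ N(3.7\log N-0.17N)\}.
\]
\end{lemma}
\begin{proof}
The padded word $y$ has $N-d$ boundaries between runs. Its long runs divide them into $p+1$ nonempty groups of consecutive boundaries. For each group we form a family of profiles by modifying the run-length list of $y$ in one of the following ways:
\begin{itemize}
\item insert $(0,0)$ at a boundary in the group;
\item replace the long run $u$ immediately to its left, if any, by $(u-1,0,1)$;
\item replace the long run $u$ immediately to its right, if any, by $(1,0,u-1)$.
\end{itemize}
Call the last two kinds \emph{splits}. Counted by family, there are $2p$ splits. Only consecutive families can overlap, and they share at most one profile. Thus Lemma~\ref{lem:merge} applies for every $x$.

Fix a group, and insert two singleton runs at any of its boundaries. The resulting word $x^0$ does not depend on the boundary chosen. A profile of the first kind has $e_\tau(x^0)=1$, and a split of a run of length $u$ has $e_\tau(x^0)=u$. Each profile leaves one symbol unused in each of two runs. Both runs are singletons for the first kind; for a split, their lengths are $1$ and $u$.

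Obtain $x$ by lengthening one run of the padded word $x^0$. Different runs give different words. Put $\theta(x)=\xi+1$ for an inner run of length $\xi$, and $\theta(x)=1$ for an outer run. Then
\[
 V:=\sum_x\theta(x)=2N+4-d\le2(N+1).
\]
The ratio $e_\tau(x)/\theta(x)$ equals $e_\tau(x^0)$, except that it is halved when $\tau$ leaves a symbol of the lengthened run unused. Put $w_\tau(x)=\min\{e_\tau(x)/\theta(x),2\}$. For a profile of the first kind, $\sum_x\theta(x)w_\tau(x)=V-2$ and $f(w_\tau(x))\le0$. For a split, that sum is at least $2V-5$, and $f(w_\tau(x))\le2$. The total of these sums over all families is therefore at least
\begin{align*}
 M&=(V-2)(N-d)+2p(2V-5)\\
 &=2N(N+1)+p(5N-3p+4)-\delta(3N+2p+2-\delta)\\
 &\ge2N(N+1)+p(5N-3p+4)-4\delta N.
\end{align*}

By homogeneity and monotonicity, a family contributes at least $\theta(x)J(w(x))$ at $x$. Apply~\eqref{eq:tangent} to $f(\sum_\tau w_\tau(x))$ with $c=N/(p+1)$. Writing $\omega=\log(\ee N/(p+1))>0$, we get
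\[
 \Gamma(y)\ge M\omega-\lambda NV-4pV.
\]
For $A_n$, a supersequence with $n$ inner runs admits only one profile. All other embeddings have one of the $N$ profiles of the first kind, and the count above gives $2(N+1)$ embeddings for each. Hence $\Gamma(A_n)\le2N(N+1)\log N$. With Lemma~\ref{lem:local}, the difference $Y=\DD(y)-\DD(A_n)$ satisfies
\begin{equation}\label{eq:many}
 Y\ge p\kappa-2N(N+1)\log(p+1)
 +p\bigl[(5N-3p+4)\omega-8(N+1)\bigr]+\delta\bigl[\kappa-4N\omega\bigr].
\end{equation}

Both brackets are positive for $N\ge14$. For the first, $p\le(N-1)/2$ gives $5N-3p+4>3.5(N+1)$ and $\omega\ge\log(28\ee/15)>2.3$. For the second, $(3N-1)/2>4\log(\ee N/2)\ge4\omega$.

If $p\ge3$, then $\log(p+1)\le2p/3$ and $\kappa>4N(N+1)/3$, so $Y>0$. If $p=1$, then $\delta\ge1$ and $\omega>4$, so
\[
 Y\ge2\kappa-2N(N+1)+(N+1)(\omega-8)>N^2-7N-4>0.
\]
If $p=2$, then $\omega>\log N-0.143$, and~\eqref{eq:many} gives
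\begin{align*}
 \frac YN&>3N-1-3.17(N+1)+\Bigl(10-\frac4N\Bigr)(\log N-0.143)-16-\frac{16}N\\
 &>9.7\log N-0.17N-22.8>3.7\log N-0.17N,
\end{align*}
since $\log N>3.8$.
\end{proof}

\subsection{Words with one equal adjacency}
\begin{lemma}\label{lem:one}
Let $a+b=n$. Then $\DD(A_{a,b})\ge K_n(a)$, with equality when $a,b\ge2$.
\end{lemma}
\begin{proof}
Put $m=n-2$ and first suppose $a,b\ge2$. A supersequence has $n-1$, $n+1$ or $n+3$ inner runs. In the last case it is unique. Its profiles arise by inserting $(0,0)$ into $(1^a,0,1^b)$, where exponents denote repetition. There are $n+1$ distinct results, so the multiplicity is $n+1$.

With $n-1$ inner runs there is one profile. Three extra symbols are distributed among the two outer runs, the $m$ singleton runs and the double run. Putting $j$ of them in such a run multiplies the count by $1$, $j+1$ or $\binom{j+2}{2}$, respectively.

With $n+1$ inner runs, start from singletons numbered $1,\ldots,n+1$ and distribute two extra symbols. One profile is $(1^a,0,1^b)$. The others insert $(0,0)$ into $(1^{a-1},2,1^{b-1})$. Of these, $b$ have the entry $2$ in place $a$, and $a$ have it in place $a+2$. If neither of those two runs is lengthened, only the first profile contributes; it ignores three of the available runs and uses the other $m$ once each. These words and the words with $n-1$ inner runs together have the following histogram.
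\begin{center}
\begin{tabular}{cc@{\qquad}cc@{\qquad}cc}
\toprule
multiplicity&count&multiplicity&count&multiplicity&count\\
\midrule
$1$&$10$&$2$&$6m$&$3$&$3m+3$\\
$4$&$m^2+\binom m2$&$6$&$m^2+m+2$&$8$&$\binom m3$\\
$9$&$m$&$10$&$1$&$12$&$\binom{m+1}2$\\
\bottomrule
\end{tabular}
\end{center}
Their contribution to $\DD$ is the cubic polynomial in the first line of $K_n$.

If one extra symbol goes in run $a$, the multiplicity depends on the other as follows. The first summand comes from $(1^a,0,1^b)$.
\begin{center}
\begin{tabular}{lll}
\toprule
run receiving the other symbol&multiplicity&count\\
\midrule
an outer run&$2+b$&$2$\\
$1,\ldots,a-1$&$4+2b$&$a-1$\\
$a$&$3+3b$&$1$\\
$a+1$&$2+(2b-1)$&$1$\\
$a+2$&$4+(2b-2)+(2a-2)$&$1$\\
$a+3,\ldots,n$&$4+(2b-2)$&$b-2$\\
$n+1$&$4+(2b-1)$&$1$\\
\bottomrule
\end{tabular}
\end{center}
These words contribute $\psi_n(b)+f(2n)$. By reversal, the words that lengthen run $a+2$ but not run $a$ contribute $\psi_n(a)$. This proves the equality.

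If $b=1$, the last three rows are replaced by one word of multiplicity $2n+1$, and nothing else changes. The value then exceeds $K_n(a)$ by $f(2n+1)-f(2n)-f(5)+f(4)>0$. The case $a=1$ is symmetric.
\end{proof}

Differentiation gives
\[
 \frac{\psi_n''(t)}{\lambda}=\frac{2(n-t)}{t+2}+\frac{2t-1}{t+1}
 +\frac4{2t+1}+\frac4{2t+3}-4\ln\frac{t+2}{t+1}.
\]
This is positive on $[1,n-1]$, because the third and fourth terms sum to at least $4/(t+1)$. Hence, among words with $d=1$, the minimizers of $\DD$ are exactly those with $|a-b|\le1$. The same expression is less than $5$ for $(n-1)/2\le t\le(n+1)/2$. Therefore
\begin{equation}\label{eq:odd}
 0\le K_n(\lfloor n/2\rfloor)-K_n(n/2)<\frac{5\lambda}4<2.
\end{equation}

\subsection{The transition at length sixty-three}
Put $D(n)=K_n(n/2)-\DD(A_n)$ and
\[
 P(n)=(6\alpha-10)n^2-(6\alpha+5)n+f(10)-3\alpha-32.
\]
Proposition~\ref{prop:known}(2) and the identity $f(uv)=uf(v)+vf(u)$ give
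\begin{align*}
 D(n)={}&P(n)+nf(n+4)+2f(n+3)+(n-1)f(n+2)+f(n+1)\\
 &-4f(n+\tfrac12)-2(n-1)f(n).
\end{align*}
For $c\ge0$ we have $0\le f(n+c)-(n+c)\log n-\lambda c\le\lambda c^2/(2n)$. Consequently, with $E(n)=P(n)+(6n+3)\log(\ee n)$,
\[
 -1<-\frac{\lambda}{2n}\le D(n)-E(n)\le\lambda\Bigl(10+\frac{15}{2n}\Bigr)<16.
\]
The function $E$ is concave for $n\ge13$, since $E''(n)<12\alpha-20+6\lambda/n<0$. Also
\[
 E(13)>141,\qquad E(61)>8,\qquad E(63)<-36.
\]
Thus $D(n)>0$ for $13\le n\le61$, and $D(n)<-20$ for $n\ge63$. The remaining value is
\begin{align*}
 D(62)={}&26907\log3-610\log5+63\log7+4092\log11\\
 &+130\log13-7564\log31-18570.
\end{align*}
To seven decimal places, the six logarithms are
\[
 1.5849625,\quad2.3219281,\quad2.8073549,\quad3.4594316,\quad3.7004397,\quad4.9541963.
\]
Substitution gives $0.5836\ldots$, with rounding error below $0.002$. Hence $D(62)>0$. By~\eqref{eq:odd}, $A_n$ is strictly better than every word with $d=1$ for $13\le n\le62$, and strictly worse than the balanced ones for $n\ge63$.

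It remains to exclude $d\ge2$. The concave function $3.7\log N-0.17N$ is positive at $N=14$ and $N=128$. By Lemma~\ref{lem:many}, such words are strictly worse than $A_n$ for $n\le127$. For $n\ge128$, that lemma gives $\DD(y)-\DD(A_n)>-0.18n^2$, whereas
\[
 K_n(\lfloor n/2\rfloor)-\DD(A_n)<E(n)+18<-0.49n^2+n(6\log n-5)<-0.2n^2.
\]
With~\eqref{eq:entropy}, this proves Theorem~\ref{thm:three}(1).

\section{The binary three-insertion comparison}
By Proposition~\ref{prop:known}(3), we may assume $m=n-2\ge17$. Let $y$ be nonalternating, so that $p\ge1$. We must show that $\II(y)>mf(m)$.

\subsection{Grouping three-position masks}
The \emph{profile} of a deletion mask is now the multiset of runs containing its three positions. A profile determines the resulting subsequence. If it takes $j_i$ positions from a run of length $r_i$, its \emph{weight}, or number of masks, is $\prod_i\binom{r_i}{j_i}$. Write $\II=\Lambda+\Gamma$ as in~\eqref{eq:split}. Thus $\Lambda$ sums $f$ of the weights, and $\Gamma$ sums, over subsequences, $J$ of the weights of the profiles producing that subsequence.

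Here $\Lambda=\sum_ih(r_i)$, where $h(r)$ sums $\log\binom rj$ over all masks and $j$ is the number deleted among $r$ fixed positions. The function $h$ is convex by the argument of Lemma~\ref{lem:local}. Indeed, after fixing the mask outside these positions, the average second difference is the mutual information between the deletion indicators of the first and last of them. Since $h(1)=0$ and $h(2)=m(m-1)$,
\begin{equation}\label{eq:Ilocal}
 \Lambda(y)\ge dm(m-1).
\end{equation}

Divide the runs into $p+1$ \emph{stretches}: from the first run to the first long run, from each long run to the next, and from the last long run to the last run. Each stretch includes its end runs. Consider one with runs numbered $0,\ldots,g$, and let $o$ count the symbols outside it. Summing over stretches gives
\begin{equation}\label{eq:sums}
 \sum g=m+1-d,\qquad\sum o=pm-\delta.
\end{equation}

Suppose $g\ge2$. The run lengths are $u,1,\ldots,1,u'$, with $\max(u,u')\ge2$. A deleted adjacent pair can slide across a singleton run without changing the result. So each of the following families of profiles produces a single subsequence.
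\begin{enumerate}
\item[(i)] For each run $t$ outside the stretch, take $\{i,i+1,t\}$ for $0\le i<g$.
\item[(ii)] For each $0\le t\le g-2$, take $\{t,i,i+1\}$ for $t<i<g$, and $\{i,i+1,t+2\}$ for $0\le i<t$. If $u\ge2$, add $\{0,0,1\}$ to the family $t=0$. If $u'\ge2$, add $\{g-1,g,g\}$ to the family $t=g-2$.
\end{enumerate}
A family of type (i) has weights $r_t(u,1,\ldots,1,u')$, with $g$ entries. Its value of $J$ is at least $r_t(f(g+1)-2)$.

A family of type (ii) has $g-1$ original members, each of weight at least one. For $t=0$, their weights are at least $u$, and the added member has weight $\binom u2\ge u-1$. By superadditivity, this increases the bound $f(g-1)$ by $(u-1)f(g)$. The other end similarly gives $(u'-1)f(g)$. When $g=2$ both increases occur in the same family, which is allowed because $uu'\ge u+u'-1$. As $u+u'-2=m-o-g+1$, the values of $J$ for the stretch total at least
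\begin{equation}\label{eq:stretch}
 o\bigl(f(g+1)-2\bigr)+(m-o-g+1)f(g)+(g-1)f(g-1).
\end{equation}
For $g\le1$ we take no families. Expression~\eqref{eq:stretch} is zero when $g=1$. When $g=0$ we use instead the lower bound $o(f(1)-2)+(m-o)f(0)$.

A profile lies in two families only if it consists of three consecutive runs with a long run in the middle. Both families then have type (i), and neither has any other shared member. By Lemma~\ref{lem:merge}, the sum of our bounds is at most $\Gamma(y)$.

In each bound the coefficients of the $f$ terms are nonnegative and sum to $m$. The correspondingly weighted sum of their arguments is at least $(m-1)g+o$. By~\eqref{eq:sums}, these quantities total $m(m-\delta)+p-1\ge m(m-\delta)$. Applying~\eqref{eq:tangent} with $c=m/(p+1)\ge1$ gives
\[
 \Gamma(y)\ge m(m-\delta)\log\frac{\ee m}{p+1}-\lambda m^2-2pm.
\]
Together with~\eqref{eq:Ilocal}, this yields
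\begin{equation}\label{eq:Imain}
 \frac{\II(y)-mf(m)}m\ge p(m-3)-m\log(p+1)+\delta\Bigl(m-1-\log\frac{\ee m}2\Bigr).
\end{equation}
The coefficient of $\delta$ exceeds $3$. So the right side is positive if $p=1$ and $\delta\ge1$. It is also positive if $p\ge2$, since then $\log(p+1)<0.8p$ and $0.2m>3$.

\subsection{The remaining case of one equal adjacency}
For $d=1$ the right side of~\eqref{eq:Imain} is $-3$, so a finer count is needed. By symmetry let $y=A_{a,b}$ with $a\le b$. Its two stretches have $g=a-1$ and $g=b-1$.

If $a\le2$, the second stretch has $g\ge m-1$, and~\eqref{eq:stretch} is at least $mf(m-2)$. Hence
\[
 \II(y)\ge m(m-1)+mf(m-2)\ge mf(m)+m\bigl(m-1-2\log(\ee m)\bigr)>mf(m).
\]

Let $a\ge3$. Unite the two families of type (i) that share a profile. Also unite the two families of type (ii) that have an added member; both produce $A_{n-3}$. We obtain disjoint groups of profiles, each producing one subsequence, with the following total weights.
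\begin{center}
\begin{tabular}{lcccccc}
\toprule
total weight&$a$&$b$&$m$&$a-1$&$b-1$&$2m-2$\\
number of groups&$b-2$&$a-2$&$1$&$a-3$&$b-3$&$1$\\
\bottomrule
\end{tabular}
\end{center}
There are $\binom m2$ profiles of weight two. The last group contains $m-2$ of them and every other group contains one, so $3m-7$ are used. The unused ones contribute at least $m^2-7m+14$, by superadditivity of $f$.

The groups of weights $a,b,a-1,b-1$ number $2m-6$ and have total weight $m^2-2m-2$. Their mean weight is at least $m/2$. Jensen's inequality therefore gives
\[
 \II(y)\ge m^2-7m+14+(m^2-2m-2)(\log m-1)+f(m)+f(2m-2).
\]
Since $f(2m-2)\ge(2m-2)(1+\log m)-2\lambda$, with $2\lambda<3$ and $\log m>4$, we conclude that
\[
 \II(y)-mf(m)>(m-4)\log m-3m+11>m-5>0.
\]
This completes the proof of Theorem~\ref{thm:three}.

\section{Remaining comparisons}
Theorem~\ref{thm:three}(1) shows that the hypothesis $k\le q$ in Theorem~\ref{thm:q}(1) cannot in general be weakened to $k\le q+1$. It also shows that the first change of maximizer may lie far beyond the reach of exhaustive enumeration. We have not treated $k>q$ except at $(q,k)=(2,3)$. The next cases for a classification at every length are four errors over two or three symbols. For $q\ge3$, our deletion argument identifies the maximizers without evaluating the constant $\Phi^*$ in~\eqref{eq:telescope}, so it does not give a closed formula for the maximal entropy.

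\begingroup
\small\raggedright
\endgroup
\end{document}
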